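# Below the d² Penalty in Label Privacy: Minimax Rates for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of linear regression under central label differential privacy (label-DP), where label vectors within $\ell_1$ distance one are neighbors. Zou, Dalirrooyfard, Liu and Upadhyay (NeurIPS 2026) obtained a privacy penalty of $\tilde O(d^2/(n^2\varepsilon^2))$ and proved it necessary for approximating least squares on worst-case labels. We show that the statistical problem is polynomially easier. For sub-Gaussian features and noise level $\sigma$, the minimax penalty under $(\varepsilon,\delta)$-DP is, up to logarithms,
$$\frac{d}{n^2\varepsilon^2}\Big(1+d\min\Big\{1,\ \sigma+\frac1{n\varepsilon}\Big\}\Big).$$
When $n\ge d^2/\varepsilon^2$, this replaces $d^2$ by $d$ in their risk bound. The optimal algorithm runs one exhaustive search on the public features. A polynomial-time version replaces $d^2$ by $d^{3/2}$. Neither bound involves the condition number, which answers a question of Zou et al. Under pure DP, the penalty is $\Theta(d^2/(n^2\varepsilon^2))$ with no logarithmic factor. As a complement, we extend their local lower bound for classification to every $\delta$ and to interactive protocols, with a matching upper bound.

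## 1 Introduction

Label differential privacy protects the responses in a dataset and treats the features as public. In linear regression, a curator can then adapt the noise to the design matrix without spending any privacy budget.

Zou et al. [22] exploit this through the matrix mechanism. Their main algorithmic result for regression (Theorem 6) bounds the prediction risk by
$$O\Big(\frac{\sigma^2d}{n}\Big)+\tilde O_\delta\Big(\frac{d^2}{n^2\varepsilon^2}\Big),\tag{1}$$
plus a remainder that includes $e^{-cn}\lambda_{\max}^2/\lambda_{\min}$. Here $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of the feature covariance. They ask whether the resulting restriction on the condition number can be removed.

They describe the second term of (1) as optimal, and their Theorem 5 gives a lower bound of that order. However, that theorem concerns approximating the least squares solution for *every* label vector. A statistical estimator only needs to be accurate on labels that the linear model is likely to produce. This leaves the following question.

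*What is the minimax cost of label privacy in linear regression?*

We answer it for approximate DP up to logarithmic factors, and for pure DP up to constants. The two answers differ by as much as a factor of $d$.

### 1.1 Notations and Problem Definition

**Notations.** We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $X_S$ for the rows of $X$ indexed by $S$. The positive constants $c,C$ may change between lines and depend only on the sub-Gaussian parameter $K$ below. The notation $\tilde O_\delta$ hides such constants and powers of $\ln(n/\delta)$. Throughout, $0<\varepsilon\le1$.

Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. We use the privacy notion of [22].

**Definition 1 (Label-DP for regression).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-label DP if $\mathcal A(X,y)$ and $\mathcal A(X,y')$ are $(\varepsilon,\delta)$-close for every $X\in\mathbb R^{n\times d}$ and all $y,y'\in\mathbb R^n$ with $\|y-y'\|_1\le1$.

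**Task: Private Linear Regression.** The rows $x_i$ of $X$ are i.i.d. and centered, with covariance $\Sigma\succ0$. They satisfy $\|\langle x_i,v\rangle\|_{\psi_2}\le K\|v\|_\Sigma$ for all $v$. The labels are
$$y=X\theta^*+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2I_n),\qquad \|\theta^*\|_2\le1,$$
where $\sigma\ge0$ and $\zeta$ is independent of $X$. The risk is $R(\hat\theta)=\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2$. We assume $n\ge C_0d$ for a sufficiently large $C_0=C_0(K)$.

This contains the model of [22], which also requires $\Sigma^{-1/2}x_i$ to have independent coordinates. Our algorithms are not given $\sigma$ or $\Sigma$.

### 1.2 Our Contribution

Define
$$\Psi=\frac{d}{n^2\varepsilon^2}\Big(1+d\min\Big\{1,\ \sigma+\frac1{n\varepsilon}\Big\}\Big).$$

**Table 1.** The penalty added to $O(\sigma^2d/n)$, uniformly in $\sigma$, when $n\ge d^2/\varepsilon^2$.

| Privacy Model | Privacy Penalty | Notes | Ref |
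|---|---|---|---|
| $(\varepsilon,\delta)$-DP | $\tilde O_\delta(d^2/(n\varepsilon)^2)$ | Polynomial time | [22, Thm 6] |
| $(\varepsilon,\delta)$-DP | $\tilde O_\delta(d^{3/2}/(n\varepsilon)^2)$ | Polynomial time | Thm 2(b) |
| $(\varepsilon,\delta)$-DP | $\tilde\Theta_\delta(d/(n\varepsilon)^2)$ | Minimax | Thms 2(a), 3 |
| $\varepsilon$-DP | $\Theta(d^2/(n\varepsilon)^2)$ | Minimax | Thm 4 |

#### 1.2.1 On Optimal Rates under Approximate Privacy

Our main result is proved in Appendix D.

**Theorem 2 (Upper bound).** *Let $0<\delta\le1/2$.*

*(a) There is an $(\varepsilon,\delta)$-label DP algorithm with*
$$R(\hat\theta)\le\frac{4\sigma^2d}{n}+\tilde O_\delta(\Psi)+8\lambda_{\max}e^{-cn}.$$

*(b) There is a polynomial-time $(\varepsilon,\delta)$-label DP algorithm satisfying the same bound with $\Psi$ replaced by*
$$\frac{d}{n^2\varepsilon^2}\Big(\sqrt d+d\min\Big\{1,\ \sigma+\frac{\sqrt d}{n\varepsilon}\Big\}\Big).$$

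Both expressions are at most $2d^2/(n\varepsilon)^2$, so both algorithms recover (1). The entries of Table 1 follow from the inequality
$$L\,\frac{\sigma d^2}{n^2\varepsilon^2}\le\frac{\sigma^2d}{n}+L^2\frac{d^3}{n^3\varepsilon^4},$$
where $L$ is the hidden logarithmic factor.

The total risk improves when $\sigma$ is small. This is the relevant case for all $\varepsilon\ge\sqrt{d/n}$, because the privacy term of (1) then dominates only if $\sigma\le\sqrt{d/n}/\varepsilon\le1$.

The remainder does not involve $\lambda_{\min}$, which settles the question about the condition number. A remainder of this form is needed even without privacy. If each row is zero with probability $1/2$ and Gaussian otherwise, then $X=0$ with probability $2^{-n}$, and the minimax risk is at least $2^{-n}\lambda_{\max}$.

Appendix E shows that every term of $\Psi$ is necessary.

**Theorem 3 (Lower bound).** *Let $0\le\delta\le c\varepsilon/\sqrt d$. For every feature distribution as above, every $\sigma\ge0$, and every $(\varepsilon,\delta)$-label DP algorithm,*
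$$\sup_{\|\theta^*\|_2\le1}R(\hat\theta)\ge c\min\Big\{\lambda_{\min},\ \frac{\sigma^2d}{n}+\Psi\Big\}.$$

For isotropic features, the minimax risk is therefore $\min\{1,\sigma^2d/n+\Psi\}$ up to logarithms.

#### 1.2.2 On Optimal Rates under Pure Privacy

Appendix F shows that (1) holds with $\delta=0$ and with no logarithms, and that it is then tight at every noise level.

**Theorem 4 (Pure label-DP).** *There is an $(\varepsilon,0)$-label DP algorithm with*
$$R(\hat\theta)\le C\Big(\frac{\sigma^2d}{n}+\frac{d^2}{n^2\varepsilon^2}+\lambda_{\max}e^{-cn}\Big).$$
*Conversely, every $(\varepsilon,0)$-label DP algorithm has worst-case risk at least $c\min\{\lambda_{\min},\ \sigma^2d/n+d^2/(n\varepsilon)^2\}$.*

For example, take isotropic features and $\sigma=0$. Small constant risk is reached at $n\varepsilon\asymp d$ under pure DP. Under approximate DP it is reached at $n\varepsilon\asymp d^{2/3}$, up to logarithms.

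#### 1.2.3 On Approximate Privacy in Local Classification

For binary classification, [22, Theorem 3] shows that approximate privacy does not help non-interactive local protocols. That theorem requires $\delta<\varepsilon/(2n)$. A short argument from standard tools, given in Appendix G, shows that the true threshold is $\delta\asymp\varepsilon^2$.

**Theorem 5 (Local classification).** *For every class of VC dimension $1\le d_{\rm VC}<\infty$ and every $\delta\in[0,1]$, the minimax expected excess 0-1 risk under $(\varepsilon,\delta)$-local label DP is*
$$\Theta\Big(\min\Big\{1,\sqrt{\frac{d_{\rm VC}}{n(\varepsilon^2+\delta)}}\Big\}\Big).$$
*The upper bound is non-interactive, and the lower bound holds for fully interactive protocols.*

### 1.3 Technical overview

**Clipping Spreads Out a Label Change (Theorem 2).** Take $\Sigma=I$. A label change $w$ moves the least squares solution by about $X^\top w/n$. With high probability, for all $w$,
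$$\|X^\top w\|_2^2\lesssim d\|w\|_2^2+\ln n\,\|w\|_1^2 .$$
The factor $d$ is paid only when $w$ is concentrated on a few labels. Clipping residuals at level $\tau$ prevents such concentration, since the effective change then has $\|w\|_1\le1$ and $\|w\|_2^2\le2\tau$. The squared sensitivity drops from about $d/n^2$ to about $(d\tau+\ln n)/n^2$.

This argument needs most residuals to remain unclipped. We test that privately, using a linear program whose value has sensitivity one. The condition number is removed by a simple separate step, which replaces the ridge penalty by a final projection.

**Fingerprinting by Blocks (Theorem 3).** For $\sigma\le1$, resampling the noise of about $1/\sigma$ labels moves $y$ by $O(1)$ in $\ell_1$. Such a block is protected like one individual, and a score attack on blocks gives $\sigma d^2/(n\varepsilon)^2$. Adding noise of size $1/(n\varepsilon)$ to every label costs only a constant in privacy loss. The same bound therefore holds with $\sigma+1/(n\varepsilon)$ in place of $\sigma$.

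**A Clipped Score for Pure Privacy (Theorem 4).** We score a candidate by the largest correlation between its residual and a clipped linear predictor. Clipping gives sensitivity one, and it does not increase the Gaussian width of the set of predictors.

## 2 Conclusion and Limitations

The penalty $d^2/(n\varepsilon)^2$ is minimax under pure DP, and under approximate DP when $\sigma$ is at least a constant. With less noise, approximate DP allows polynomially smaller risk.

We do not give polynomial-time implementations of Theorems 2(a) and 4. For the former, the only obstacle is to verify inequality (3) below for the given design. This resembles certifying restricted isometry, for which hardness results are known [20]. Whether $d^{3/2}$ is optimal in polynomial time remains open, as do the exact logarithmic factors under approximate DP. Our regression lower bounds rely on the $\ell_1$ neighbor relation of Definition 1.

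## A Preliminaries

### A.1 Differential Privacy

**Lemma 6 (Gaussian mechanism [9, Theorem A.1]).** *Two Gaussians whose means are within Euclidean distance $\Delta$, with common covariance $8\Delta^2\varepsilon^{-2}\ln(3/\delta)I$, are $(\varepsilon/2,\delta/2)$-close.*

**Lemma 7 (Sparse vector [9, Theorem 3.23]).** *Let $f_1,f_2,\dots$ each change by at most one between neighbors, and fix $T\in\mathbb R$. Draw independent $\nu_0\sim\mathrm{Lap}(4/\varepsilon)$ and $\nu_j\sim\mathrm{Lap}(8/\varepsilon)$. Reporting the first $j$ with $f_j+\nu_j\le T+\nu_0$, or that there is none, is $(\varepsilon/2,0)$-DP.*

**Lemma 8 (Group privacy).** *Let $P,Q$ be the output laws of an $(\varepsilon,\delta)$-label DP algorithm on $y,y'$, and let $m=\lceil\|y-y'\|_1\rceil$. Then $P,Q$ are $(m\varepsilon,me^{m\varepsilon}\delta)$-close. For every bounded $f$,*
$$\mathbb E_Pf\le\mathbb E_Qf+(e^{m\varepsilon}-1)\,\mathbb E_Q|f|+2me^{m\varepsilon}\delta\|f\|_\infty .$$

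*Proof.* Apply Definition 1 along $m$ equal steps from $y$ to $y'$. Put $\eta=me^{m\varepsilon}\delta\|f\|_\infty$. Integrating over level sets gives $\mathbb E_Pf_+\le e^{m\varepsilon}\mathbb E_Qf_++\eta$ and $\mathbb E_Pf_-\ge e^{-m\varepsilon}\mathbb E_Qf_--\eta$. Subtract the second inequality from the first. ∎

### A.2 Probability Theory

**Proposition 9 ([19, Theorem 4.6.1]).** *Let $A\in\mathbb R^{m\times d}$ have independent, centered, isotropic, $K$-sub-Gaussian rows. With probability at least $1-2e^{-u^2}$, every unit vector $v$ satisfies $\big|\|Av\|_2-\sqrt m\big|\le C(\sqrt d+u)$.*

Since $n\ge C_0d$, it follows that the event
$$\mathcal E=\{\tfrac n2\Sigma\preceq X^\top X\preceq2n\Sigma\}\tag{2}$$
has probability at least $1-2e^{-cn}$.

**Proposition 10 (VC maximal inequality [17, Theorems 2.6.4 and 2.14.1]).** *Let $(x_i,w_i)$ be i.i.d. with $w_i$ real, and let $\mathcal H$ be a binary class of VC dimension at most $k\ge1$. Under the usual measurability conditions,*
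$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_iw_ih(x_i)-\mathbb E\,w_1h(x_1)\Big|\le C\sqrt{k\,\mathbb Ew_1^2/n}.$$

## B Auxiliary Results

Let the columns of $U\in\mathbb R^{n\times p}$ be an orthonormal basis for the column space of $X$, so $p\le d$. Put $\Pi=UU^\top$ and $\ell=\ln(en)$.

**Definition 11 (Certificate).** A pair $a,b\ge0$ is a *certificate* for $X$ if
$$\|U^\top w\|_2^2\le a\|w\|_2^2+b\|w\|_1^2\qquad\text{for all }w\in\mathbb R^n.\tag{3}$$

Applying (3) to vectors supported on $S$ gives $\|U_S\|_{\rm op}^2\le a+b|S|$.

**Lemma 12.** *Both of the following are certificates for every $X$. The stated bounds hold with probability at least $1-C/n$.*

*(a) The pair $(\gamma d/n,\gamma\ell/n)$, where $\gamma$ is the least number that makes (3) true. It satisfies $\gamma\le C$.*

*(b) The pair $a=\max_i\Pi_{ii}$, $b=\max_{i\ne j}|\Pi_{ij}|$. It satisfies $a\le C(d+\ell)/n$ and $b\le C\sqrt{(d+\ell)\ell}/n$.*

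*Proof.* The first pair is a certificate by definition, and the second by expanding $w^\top\Pi w$. Replacing $X$ by $X\Sigma^{-1/2}$ leaves $\Pi$ unchanged, so assume $\Sigma=I$.

(a) Let $k=\lceil d/\ell\rceil$. Apply Proposition 9 with $u^2=2k\ell$ and take a union bound over at most $n^k$ sets. With probability at least $1-1/n$, we have $\|X_S\|_{\rm op}\le C\sqrt{k\ell}$ for all $|S|\le k$.

As in [6], sort the entries of $w$ by decreasing magnitude and split them into consecutive groups of $k$. The Euclidean norm of each group after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding group. Hence
$$\|X^\top w\|_2\le C\sqrt{k\ell}\,\big(\|w\|_2+\|w\|_1/\sqrt k\big).$$
Since $k\ell\le d+\ell$ and $\|w\|_2\le\|w\|_1$, we get $\|X^\top w\|_2^2\le C(d\|w\|_2^2+\ell\|w\|_1^2)$. On $\mathcal E$ we have $w^\top\Pi w\le2\|X^\top w\|_2^2/n$, which proves the bound.

(b) Let $G_i=\sum_{j\ne i}x_jx_j^\top$. By Proposition 9 and a union bound, with probability at least $1-C/n$, all $G_i\succeq nI/4$ and all $\|x_j\|_2^2\le C(d+\ell)$. The Sherman–Morrison formula gives
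$$\Pi_{ij}=\frac{x_i^\top G_i^{-1}x_j}{1+x_i^\top G_i^{-1}x_i}.$$
The case $j=i$ bounds $a$. For $j\ne i$, the pair $(G_i,x_j)$ is independent of $x_i$. Thus $|x_i^\top G_i^{-1}x_j|\le C\sqrt\ell\,\|G_i^{-1}x_j\|_2$ except with probability $n^{-3}$. A union bound over pairs bounds $b$. ∎

Certificate (b) is computable in polynomial time. For (a), any upper bound on $\gamma$ within a factor of two suffices. One can be found by exhaustive search over a net of the unit sphere.

**Lemma 13 (Projection).** *Given $z\in\mathbb R^n$, let $\hat\theta$ minimize $\|X\theta-z\|_2$ over $\|\theta\|_2\le1$. Then $\|\hat\theta-\theta^*\|_\Sigma^2\le4\lambda_{\max}$ always. On $\mathcal E$,*
$$\|\hat\theta-\theta^*\|_\Sigma^2\le\tfrac2n\|z-X\theta^*\|_2^2.$$

*Proof.* The first bound holds because both vectors lie in the unit ball. The vector $X\hat\theta$ is the projection of $z$ onto a convex set containing $X\theta^*$, so $\|X(\hat\theta-\theta^*)\|_2\le\|z-X\theta^*\|_2$. Now use (2). ∎

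## C Related Works

**Label-DP regression.** The closest result is [22], and the fallback branch of our algorithm is their matrix mechanism without the ridge penalty. Their Theorem 5 is consistent with our results: by Proposition 16, its bound cannot generally be attained on labels with small least squares residuals. Ghazi et al. [10] design local label randomizers. Zhao et al. [21] prove minimax rates for nonparametric problems.

**Regression with record-level privacy.** When neighbors differ in one record, penalties of order $\sigma^2d^2/(n\varepsilon)^2$ are known [5, 18, 15, 3], in some cases without dependence on the condition number [15, 3]. Exploiting small residuals is central to [18, 3]. Those guarantees do not imply Definition 1, under which a neighbor may change all $n$ labels slightly. Indeed, Theorem 3 rules out that rate for small $\sigma$.

**Techniques.** Our algorithm follows the propose-test-release approach of Dwork and Lei [8] and the idea of restricting sensitivity to well-behaved inputs [2]. It uses Huber's estimator [13], which has been studied under privacy in [1]. The linear program in its test is a Dantzig selector [6]. Our lower bound adapts fingerprinting [4, 5] through the van Trees identity [11]. Appendix F uses the exponential mechanism [16] and the $K$-norm and packing arguments of [12]. Scores built from one-dimensional robust statistics appear in [15]. The new steps are the mixed $\ell_1$–$\ell_2$ sensitivity bound and the block attack that matches it.

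**Local classification.** The randomizer in Appendix G is the extremal mechanism of [14]. Lower bounds for fully interactive local protocols were developed in [7].

## D Approximate Label-DP: Upper Bound (Proof of Theorem 2)

### D.1 Stability of the Huber Estimator

Fix any $X$ and a certificate $(a,b)$. Let $\psi_\tau$ clip each coordinate to $[-\tau,\tau]$. Let $\beta_\tau(y)\in\mathbb R^p$ minimize the Huber loss
$$\beta\mapsto\sum_i\int_0^{(y-U\beta)_i}\psi_\tau(u)\,du.$$
This loss is convex, differentiable and coercive. A minimizer therefore exists and satisfies
$$U^\top\psi_\tau\big(y-U\beta_\tau(y)\big)=0.\tag{4}$$
Define
$$\rho(y)=\|(I-\Pi)y\|_\infty,\qquad D_\tau(y)=\min\{\|e\|_1:\ \rho(y-e)\le\tau/2\}.$$
Since $D_\tau$ is the $\ell_1$ distance to a fixed set, it changes by at most one between neighbors.

**Lemma 14 (Few residuals are clipped).** *Suppose $D_\tau(y)\le h$, and let $r=y-U\beta_\tau(y)$.*

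1. *At most $24h/\tau$ indices have $|r_i|>3\tau/4$.*
2. *$\|\beta_\tau(y)-U^\top y\|_2\le3h$.*
3. *If $a\le1/4$ and $h\ge1$, then $\|\beta_\tau(y)-U^\top y\|_2^2\le12h^2\big(a\min\{1,\rho(y)\}+b\big)$.*

*Proof.* Let $e$ attain $D_\tau(y)$ and put $r^0=(I-\Pi)(y-e)$, so that $\|r^0\|_\infty\le\tau/2$. Both $r^0$ and $\psi_\tau(r)$ are orthogonal to the column space, while $r-r^0-e$ lies in it. Therefore
$$\sum_i(\psi_\tau(r_i)-r_i^0)(r_i-r_i^0)=\langle\psi_\tau(r)-r^0,e\rangle\le\tfrac32\tau h.\tag{5}$$
Every summand is nonnegative, because $\psi_\tau$ is monotone and fixes $r_i^0$. A summand with $|r_i|>3\tau/4$ is at least $\tau^2/16$. This proves part 1.

Put $v=r-\psi_\tau(r)$. The $i$-th summand in (5) is at least $\tau|v_i|/2$, so $\|v\|_1\le3h$. By (4), $U^\top y-\beta_\tau(y)=U^\top r=U^\top v$. This proves part 2.

Let $q=\|U^\top v\|_2^2$. Inequality (3) gives $q\le9(a+b)h^2$. For a second bound, note that $(I-\Pi)y=\psi_\tau(r)+(I-\Pi)v$ and $\langle v,\psi_\tau(r)\rangle\ge0$. Hence
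$$\|v\|_2^2-q\le\langle v,(I-\Pi)y\rangle\le3h\rho(y).$$
Now (3) gives $q\le a(q+3h\rho(y))+9bh^2$, so $q\le4ah\rho(y)+12bh^2$. The two bounds together prove part 3. ∎

**Lemma 15 (Sensitivity).** *Let $a\le1/4$, $h\ge1$ and $\tau\ge208bh$. If $\|y-y'\|_1\le1$ and $D_\tau(y),D_\tau(y')\le h$, then*
$$\|\beta_\tau(y)-\beta_\tau(y')\|_2^2\le4(2a\tau+b).$$

*Proof.* Call the two minimizers $\beta,\beta'$, and set
$$r=y-U\beta,\qquad\tilde r=y'-U\beta,\qquad r'=y'-U\beta'.$$
The vector $w=\psi_\tau(\tilde r)-\psi_\tau(r)$ has $\|w\|_1\le1$ and $\|w\|_\infty\le2\tau$. Thus $\|w\|_2^2\le2\tau$, and (3) gives $\|U^\top w\|_2^2\le2a\tau+b$.

Let $S=\{i:|\tilde r_i|>\tau\text{ or }|r_i'|>\tau\}$. If $|\tilde r_i|>\tau$, then either $|r_i|>3\tau/4$ or $|y_i-y_i'|>\tau/4$. By Lemma 14,
$$|S|\le24h/\tau+4/\tau+24h/\tau\le52h/\tau.$$
Consequently $\|U_S\|_{\rm op}^2\le a+b|S|\le1/2$.

Since $\psi_\tau$ is monotone and 1-Lipschitz, we can write
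$$\psi_\tau(\tilde r)-\psi_\tau(r')=W(\tilde r-r')=WU(\beta'-\beta),$$
where $W$ is diagonal, has entries in $[0,1]$, and has $W_{ii}=1$ outside $S$. Multiply by $U^\top$ and use (4) for both $y$ and $y'$. This gives
$$U^\top WU(\beta'-\beta)=U^\top w.$$
Finally, $U^\top WU\succeq I-U_S^\top U_S\succeq I/2$, so $\|\beta'-\beta\|_2\le2\|U^\top w\|_2$. ∎

### D.2 The Algorithm

For finite $\tau$, put $\Delta_\tau^2=4(2a\tau+b)$. For $\tau=\infty$, put $\beta_\infty(y)=U^\top y$, $D_\infty=0$ and $\Delta_\infty^2=\max_i\Pi_{ii}$. Then $\Delta_\infty$ is the global sensitivity of $\beta_\infty$, and $\Delta_\infty^2\le\min\{1,a+b\}$.

**Algorithm D.1: Label-DP Regression via Clipped Residuals**

1. **Input:** $X$, $y$, $\varepsilon$, $\delta$, and a certificate $(a,b)$ computed from $X$ alone.
2. Set $t=32\varepsilon^{-1}\ln(4n^2/\delta)$ and $\tau_0=\max\{208b(t+1),1/n\}$.
3. If $a\le1/4$, let $\mathcal T$ consist of the powers of two in $[\tau_0,1]$. Otherwise let $\mathcal T=\varnothing$.
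4. Draw independent $\nu_0\sim\mathrm{Lap}(4/\varepsilon)$ and $\nu_\tau\sim\mathrm{Lap}(8/\varepsilon)$ for $\tau\in\mathcal T$. Let $\hat\tau$ be the smallest $\tau\in\mathcal T$ with $D_\tau(y)+\nu_\tau\le t/2+\nu_0$, or $\infty$ if there is none.
5. Draw $\hat\beta\sim\mathcal N\big(\beta_{\hat\tau}(y),\ 8\Delta_{\hat\tau}^2\varepsilon^{-2}\ln(3/\delta)I_p\big)$.
6. **Output:** a minimizer $\hat\theta$ of $\|X\theta-U\hat\beta\|_2$ over $\|\theta\|_2\le1$.

Given the certificate, the algorithm runs in polynomial time. It solves $O(\log n)$ linear programs, one convex quadratic program for the Huber estimator, and one least squares problem over a ball. As in [22], we disregard finite-precision issues.

The next guarantee needs no statistical model.

**Proposition 16.** *Algorithm D.1 is $(\varepsilon,\delta)$-label DP. Let $M=d\varepsilon^{-2}\ln(3/\delta)+t^2$. For every $X$ and $y$, we have $\mathbb E\|\hat\beta-U^\top y\|_2^2\le CM$. If $a\le1/4$, then*
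$$\mathbb E\|\hat\beta-U^\top y\|_2^2\le CM\Big(a\min\{1,\rho(y)+bt\}+b+\frac1n\Big).\tag{6}$$

*Proof.* Step 4 draws at most $2n$ Laplace variables. Let $\nu_*$ be their largest absolute value, and let $\mathcal G=\{\nu_*\le t/4\}$. A Laplace variable of scale $\lambda\le u$ satisfies $\Pr[|\nu|>u]=e^{-u/\lambda}$ and $\mathbb E[\nu^2\mathbf 1_{|\nu|>u}]\le5u^2e^{-u/\lambda}$. Hence
$$\Pr[\mathcal G^c]\le\frac{\delta}{2n},\qquad\mathbb E[\nu_*^2\mathbf 1_{\mathcal G^c}]\le\frac{t^2}{n}.\tag{7}$$
We always have $D_{\hat\tau}(y)\le t/2+2\nu_*$, which is at most $t$ on $\mathcal G$.

*Privacy Analysis.* Fix neighbors $y,y'$. Let $p_\tau,p'_\tau$ be their probabilities of selecting $\tau$, and let $Q_\tau,Q'_\tau$ be the corresponding laws in Step 5. Lemma 7 gives $p_\tau\le e^{\varepsilon/2}p'_\tau$.

Call $\tau$ *safe* if $D_\tau(y)\le t$. By (7), the unsafe values have total $p$-probability at most $\delta/2$. For a finite safe $\tau\in\mathcal T$, Lemma 15 applies with $h=t+1$. So $Q_\tau,Q'_\tau$ are $(\varepsilon/2,\delta/2)$-close by Lemma 6, and the same holds for $\tau=\infty$. For any event $E$,
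$$\sum_\tau p_\tau Q_\tau(E)\le\frac\delta2+\sum_{\tau\text{ safe}}p_\tau\Big(e^{\varepsilon/2}Q'_\tau(E)+\frac\delta2\Big)\le\delta+e^\varepsilon\sum_\tau p'_\tau Q'_\tau(E).$$
Step 6 is post-processing.

*Utility Analysis.* Given Step 4, the mean squared error is at most
$$\|\beta_{\hat\tau}(y)-U^\top y\|_2^2+8M\Delta_{\hat\tau}^2.$$
Every possible $\hat\tau$ has $\Delta_{\hat\tau}^2\le6$. By Lemma 14(2), the first term is at most $9(t/2+2\nu_*)^2$. Together with (7), this gives the bound $CM$ and shows that $\mathcal G^c$ contributes at most $CM/n$.

Now suppose $a\le1/4$ and $\mathcal G$ holds. Lemma 14(3) bounds the first term by $12t^2(a\min\{1,\rho(y)\}+b)$. For the second term, put $\tau_1=\max\{\tau_0,2\rho(y)\}$.

If $\tau_1\le1$, then $\mathcal T$ contains a value $\tau\in[\tau_1,2\tau_1]$. It has $D_\tau(y)=0$ and passes the test, so $\hat\tau\le2\tau_1$. If $\tau_1>1$, we use $\Delta_{\hat\tau}^2\le8(a+b)$, which always holds. In both cases,
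$$\Delta_{\hat\tau}^2\le C(a\min\{1,\tau_1\}+b).$$
Since $\tau_1\le C(\rho(y)+bt)+1/n$, inequality (6) follows. ∎

### D.3 The Risk Bound

*Proof of Theorem 2.* For each part, run Algorithm D.1 with the certificate from the same part of Lemma 12. It is valid for every $X$, so privacy holds for every $X$.

We have $U\hat\beta-X\theta^*=U(\hat\beta-U^\top y)+\Pi\zeta$ and $\mathbb E\|\Pi\zeta\|_2^2\le\sigma^2d$. Lemma 13 gives
$$R(\hat\theta)\le\frac{4\sigma^2d}{n}+\frac4n\,\mathbb E\|\hat\beta-U^\top y\|_2^2+8\lambda_{\max}e^{-cn}.$$

Given $X$, each entry of $(I-\Pi)y=(I-\Pi)\zeta$ is a centered Gaussian of variance at most $\sigma^2$. Hence $\mathbb E[\rho(y)\mid X]\le\sigma\sqrt{2\ell}$.

Let $\bar a,\bar b$ be the deterministic upper bounds on $a,b$ from Lemma 12. For large $C_0$ we have $\bar a\le1/4$. When these bounds hold, we use (6) and the concavity of $\min\{1,\cdot\}$. They fail with probability at most $C/n$, and then we use the bound $CM$. The middle term above is therefore at most
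$$\frac{CM}{n}\Big(\bar a\min\{1,\sigma\sqrt{2\ell}+\bar bt\}+\bar b+\frac1n\Big).$$
Here $M=\tilde O_\delta(d/\varepsilon^2)$, $t=\tilde O_\delta(1/\varepsilon)$ and $\bar a=\tilde O_\delta(d/n)$. Also $\bar b=\tilde O_\delta(1/n)$ in part (a), and $\bar b=\tilde O_\delta(\sqrt d/n)$ in part (b). Substituting proves both parts. ∎

## E Approximate Label-DP: Lower Bound (Proof of Theorem 3)

Replace $X$ by $X\Sigma^{-1/2}$ and $\theta$ by $\Sigma^{1/2}\theta$. The loss becomes Euclidean, and the parameter set contains the ball of radius $\sqrt{\lambda_{\min}}$.

We use priors that do not depend on $X$. Since $\Pr[\mathcal E]\ge1/2$, it suffices to bound the Bayes risk for each fixed $X$ with $X^\top X\preceq2nI$. Such a matrix satisfies
$$\|Xv\|_1\le\sqrt2\,n\|v\|_2,\qquad\|X\|_F^2\le2nd.\tag{8}$$

**Lemma 17 (Block score attack).** *Let $1/d\le s\le1$, $0<B\le d\sqrt s/(n\varepsilon)$ and $\delta\le c\varepsilon/\sqrt d$. There is a prior on the ball of radius $B$, depending only on $B$ and $d$, under which every $(\varepsilon,\delta)$-label DP estimator has Bayes risk at least $cB^2$ at noise level $s$.*

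*Proof.* Let $h=B/\sqrt d$. Give $\theta$ independent coordinates with density $h^{-1}\cos^2(\pi u/(2h))$ on $[-h,h]$. Each has Fisher information $\pi^2/h^2$. The joint density $q$ therefore satisfies $\mathbb E\|\nabla\ln q\|_2^2=\pi^2d^2/B^2$.

Projecting the output onto the ball cannot increase the risk, so assume $\|\hat\theta\|_2\le B$. Write $y=X\theta+sg$ with $g$ standard Gaussian. Put $v=\hat\theta-\theta$ and $r^2=\mathbb E\|v\|_2^2$.

The prior vanishes on the boundary of its support. Integration by parts in $\theta$, followed by Cauchy–Schwarz, gives
$$d=\mathbb E\Big\langle v,\ \nabla\ln q(\theta)+\frac{X^\top g}{s}\Big\rangle\le\frac{\pi dr}{B}+\frac1s\,\mathbb E\langle Xv,g\rangle.\tag{9}$$

Partition $[n]$ into blocks of size at most $k=\lceil1/s\rceil\le2/s$. Since $ns\ge1$, at most $2ns$ blocks are needed.

Fix a block $I$. Form $y'$ by replacing $g_I$ with an independent copy $g_I'$, and let $v'$ be the estimation error on $y'$. Then $v'$ has the same law as $v$ and is independent of $g_I$. Hence
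$$\mathbb E\langle X_Iv',g_I\rangle=0,\qquad\mathbb E\langle X_Iv',g_I\rangle^2=\mathbb E\|X_Iv\|_2^2.$$

The number $m=\lceil\|y-y'\|_1\rceil$ is at most $1+\frac2k\sum_{i\in I}|g_i-g_i'|$. By Jensen's inequality, $\mathbb Ee^{4m}\le C$.

Condition on $\theta,g,g_I'$ and apply Lemma 8 to $f(z)=\langle z-\theta,X_I^\top g_I\rangle$. On the ball, $|f|\le2B\|X_I^\top g_I\|_2$. Also $e^{m\varepsilon}-1\le\varepsilon e^m$ and $me^{m\varepsilon}\le e^{2m}$. Taking expectations and applying Cauchy–Schwarz gives
$$\mathbb E\langle X_Iv,g_I\rangle\le C\varepsilon\big(\mathbb E\|X_Iv\|_2^2\big)^{1/2}+C\delta B\|X_I\|_F.$$

Sum over the blocks, using Cauchy–Schwarz, $X^\top X\preceq2nI$ and (8):
$$\frac1s\,\mathbb E\langle Xv,g\rangle\le\frac{Cn}{\sqrt s}\big(\varepsilon r+\delta B\sqrt d\big)\le Cd\Big(\frac rB+\frac{\delta\sqrt d}{\varepsilon}\Big).$$
The last step uses $n/\sqrt s\le d/(\varepsilon B)$. Substituting into (9) and using the assumption on $\delta$ gives $r\ge cB$. ∎

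*Proof of Theorem 3.* We prove two bounds and take the larger.

*The terms $\sigma^2d/n$ and $d/(n\varepsilon)^2$.* Draw $\theta$ uniformly from $\{\pm h\}^d$, where
$$h=\min\Big\{\sqrt{\lambda_{\min}/d},\ \max\Big\{\frac{\sigma}{4\sqrt n},\frac1{3n\varepsilon}\Big\}\Big\}.$$
Consider two parameters that differ in one coordinate. If $h\le\sigma/(4\sqrt n)$, their label distributions have KL divergence at most $4h^2n/\sigma^2\le1/4$.

Otherwise $h\le1/(3n\varepsilon)$. Couple the two label vectors with the same noise. By (8) they are within $\ell_1$ distance $1/\varepsilon$, so Lemma 8 shows that the outputs are $(2,1/2)$-close.

In either case, the two error probabilities of any test for the sign of that coordinate sum to at least a constant. A wrong sign costs at least $h^2$. Summing over coordinates, the Bayes risk is at least
$$cdh^2\ge c\min\Big\{\lambda_{\min},\ \frac{\sigma^2d}{n}+\frac d{n^2\varepsilon^2}\Big\}.\tag{10}$$

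*The remaining term.* Let $s=\min\{1,\max\{\sigma,1/(n\varepsilon)\}\}$. It remains to prove a lower bound of $cB^2$, where
$$B^2=\min\{\lambda_{\min},\ d^2s/(n\varepsilon)^2\}.$$
If $s<1/d$, this follows from (10). Otherwise use the prior of Lemma 17, and project the output of the given algorithm $\mathcal A$ onto the ball of radius $B$. Write $R_u$ for its Bayes risk at noise level $u$, and let $g$ be a fresh standard Gaussian vector.

If $\sigma\ge s$, the algorithm $y\mapsto\mathcal A(X,y+\sqrt{\sigma^2-s^2}\,g)$ is $(\varepsilon,\delta)$-label DP. Its Bayes risk at noise level $s$ equals $R_\sigma$. Lemma 17 gives $R_\sigma\ge cB^2$.

If $\sigma<s$, then $s\le1/(n\varepsilon)$. Adding $\sqrt{s^2-\sigma^2}\,g$ to the labels raises the noise level from $\sigma$ to $s$. The corresponding $m$ in Lemma 8 is independent of the original data and satisfies $m\varepsilon\le1+\|g\|_1/n$. Hence $\mathbb Ee^{2m\varepsilon}\le C$. Applying Lemma 8 to the loss, which lies in $[0,4B^2]$, gives
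$$cB^2\le R_s\le CR_\sigma+CB^2\delta/\varepsilon.$$
If the constant in the assumption on $\delta$ is small enough, this yields $R_\sigma\ge cB^2$. ∎

## F Pure Label-DP: Upper and Lower Bound (Proof of Theorem 4)

### F.1 An Exponential Mechanism with a Clipped Score

Put $V=\sqrt n\,U$ and define the seminorm
$$F(r)=\sup_{\|v\|_2\le1}\langle\psi_1(Vv),r\rangle\le\|r\|_1.$$
For a unit vector $v$ and $z=Vv$,
$$F(z)\ge\langle\psi_1(z),z\rangle=\sum_i\min\{z_i^2,|z_i|\}>0.\tag{11}$$
Thus $\|v\|_*=F(Vv)$ is a norm on $\mathbb R^p$.

The algorithm draws $\hat\beta\in\mathbb R^p$ with density proportional to $\exp(-\frac\varepsilon2F(y-V\beta))$. It then applies the projection of Lemma 13 to $V\hat\beta$.

*Privacy Analysis.* Between neighbors, the unnormalized density and its integral each change by a factor of at most $e^{\varepsilon/2}$. The algorithm is therefore $(\varepsilon,0)$-label DP.

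*Utility Analysis.* Write $X\theta^*=V\beta^*$, $v=\hat\beta-\beta^*$ and $A=F(\zeta)$. By the triangle inequality,
$$\big|F(y-V\beta)-\|\beta-\beta^*\|_*\big|\le A.$$
Given $X$ and $\zeta$, the density of $v$ is thus at most $e^{\varepsilon A}$ times the probability density proportional to $e^{-\varepsilon\|v\|_*/2}$. Under the latter, $\varepsilon\|v\|_*/2$ has law $\mathrm{Gamma}(p,1)$. Hence
$$\Pr\big[\varepsilon\|v\|_*/2>u\mid X,\zeta\big]\le e^{\varepsilon A}2^pe^{-u/2}.$$
Integrating this tail gives $\mathbb E[\|v\|_*^2\mid X,\zeta]\le C(A^2+d^2/\varepsilon^2)$.

Since $\psi_1$ is a contraction, the Sudakov–Fernique inequality gives $\mathbb E[A\mid X]\le\mathbb E[\|V^\top\zeta\|_2\mid X]\le\sigma\sqrt{nd}$. Since $F$ is $\sqrt n$-Lipschitz in Euclidean norm, the Gaussian Poincaré inequality gives $\mathrm{Var}(A\mid X)\le\sigma^2n$. Therefore
$$\mathbb E[\|v\|_*^2\mid X]\le C(\sigma^2nd+d^2/\varepsilon^2).\tag{12}$$

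It remains to compare $\|\cdot\|_*$ with the Euclidean norm. By sub-Gaussianity and the Paley–Zygmund inequality, there is $c_1=c_1(K)>0$ such that, for all $\theta$,
$$\Pr\big[|\langle x_i,\theta\rangle|\ge\|\theta\|_\Sigma/2\big]\ge2c_1.$$
These events are unions of two halfspaces, so they form a class of VC dimension $O(d)$. Apply Proposition 10 and the bounded differences inequality. With probability at least $1-e^{-cn}$, each of these events holds for at least $c_1n$ rows.

Suppose this and $\mathcal E$ both hold. Any $z=X\theta$ with $\|z\|_2^2=n$ has $\|\theta\|_\Sigma^2\ge1/2$. At least $c_1n$ of its entries then have $z_i^2\ge1/8$. By (11), $\|u\|_*\ge(c_1n/8)\|u\|_2$ for every $u\in\mathbb R^p$. Lemma 13 now gives
$$\|\hat\theta-\theta^*\|_\Sigma^2\le2\|v\|_2^2\le C\|v\|_*^2/n^2.$$
The exceptional designs have probability at most $3e^{-cn}$ and loss at most $4\lambda_{\max}$. Combining these bounds with (12) proves the upper bound.

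### F.2 A Packing Bound

Use the reduction at the start of Appendix E, and let $B=\min\{\sqrt{\lambda_{\min}},\,d/(\sqrt2\,n\varepsilon)\}$. By a volume comparison, the ball of radius $B$ contains $N\ge16^d$ points $\theta_j$ at mutual distance at least $B/16$. The open balls $E_j$ of radius $B/32$ around them are disjoint.

By (8), $\|X\theta_j\|_1\le d/\varepsilon$. Coupling the noise and applying Lemma 8 gives $\Pr_{\theta_j}[\hat\theta\in E_j]\le e^{d+1}\Pr_0[\hat\theta\in E_j]$. Thus
$$\frac1N\sum_j\Pr_{\theta_j}[\hat\theta\in E_j]\le\frac{e^{d+1}}{16^d}<\frac12.$$
The Bayes risk under the uniform prior on these points is at least $cB^2$. Theorem 3 supplies the term $\sigma^2d/n$. This completes the proof of Theorem 4. ∎

## G Classification in the Local Model (Proof of Theorem 5)

Here the examples are i.i.d., the labels lie in $\{\pm1\}$, and all features are public. A fully interactive local protocol has finitely many steps. Each message is computed by one user from the features, the public history, and that user's label and private coins. For every choice of features, changing one label must leave the transcript laws $(\varepsilon,\delta)$-close.

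Put $\kappa=\tanh(\varepsilon/2)$ and $\chi=\delta+(1-\delta)\kappa^2$. Then $\chi\asymp\varepsilon^2+\delta$.

*Upper bound.* With probability $\delta$, user $i$ sends $w_i=y_i$. Otherwise the user sends $\kappa$ times the $\varepsilon$-randomized response to $y_i$. This is $(\varepsilon,\delta)$-DP, with $\mathbb E[w_i\mid x_i,y_i]=\chi y_i$ and $\mathbb Ew_i^2=\chi$. By Proposition 10, a hypothesis maximizing $\sum_iw_ih(x_i)$ has expected excess risk at most $C\sqrt{d_{\rm VC}/(\chi n)}$.

*Lower bound.* Let $p_+,p_-$ be $(\varepsilon,\delta)$-close densities, and put $\xi=(p_+-p_-)/(p_++p_-)$. Under $(p_++p_-)/2$,
$$\mathbb E(\pm\xi-\kappa)_+=\frac{1-\kappa}2\int(p_\pm-e^\varepsilon p_\mp)_+\le\frac{(1-\kappa)\delta}2.$$
Since $\xi^2\le\kappa^2+(1+\kappa)(|\xi|-\kappa)_+$, we obtain
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}=\mathbb E\xi^2\le\chi.\tag{13}$$

Fix the features, and draw independent labels with means $\mu_i\in[-1/2,1/2]$. The users' private coins are independent. Given the labels, the transcript therefore has a density $\prod_iq_i(z,y_i)$ with respect to a measure that does not depend on them. After averaging over labels, its density $p_\mu$ is a product whose $i$-th factor is affine in $\mu_i$.

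Let $S_i=\partial_i\ln p_\mu$. For $i\ne j$, the product form gives
$$\mathbb ES_iS_j=\int\partial_i\partial_jp_\mu=0.$$
Let $p_\pm$ be the transcript densities given $y_i=\pm1$. They are $(\varepsilon,\delta)$-close, $\partial_ip_\mu=(p_+-p_-)/2$, and $p_\mu\ge(p_++p_-)/4$. So (13) gives $\mathbb ES_i^2\le2\chi$.

Now move the common mean of the labels in a set $I$ from $-h$ to $h$, where $h\le1/2$. The transcript law moves in total variation by at most
$$\frac12\int_{-h}^h\mathbb E\Big|\sum_{i\in I}S_i\Big|\,du\le h\sqrt{2\chi|I|}.$$

Take features uniform on $d_{\rm VC}$ shattered points. Give the points independent, uniformly random label means $\pm h$, where $h=\min\{1/2,\sqrt{d_{\rm VC}/(8\chi n)}\}$. The set $I$ of users at a given point has expected size $n/d_{\rm VC}$. The two signs at that point thus give views within total variation $h\sqrt{2\chi n/d_{\rm VC}}\le1/2$.

Each sign is therefore mispredicted with probability at least $1/4$, and each mistake adds $h/d_{\rm VC}$ to the excess risk. The expected excess risk is at least $h/4$. ∎
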